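# Short proofs for the optimized Robin parameter in elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delourme, Halpern and Nguyen determined the best complex Robin parameter for a Schwarz method on two half-planes, applied to an elliptic control problem. Their result is exact without overlap, and asymptotic as the mesh size tends to zero with an overlap of one cell. We give short, self-contained proofs of both theorems. The exact formula follows from the mediant inequality and the concavity of the square root. The asymptotic formula follows from convexity and a rescaling.

## 1 Introduction

Given $\nu>0$ and $f,z\in L^2(\Omega)$, consider the problem of minimizing $\|y-z\|_{L^2}^2+\nu\|u\|_{L^2}^2$ subject to $-\Delta y=f+u$, $y\in H^1_0(\Omega)$. Put $\mu=\nu^{-1/2}$ and let $p$ be the adjoint state. Following Benamou [1], the optimality system becomes a single equation for $w=y+i\mu p$:
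$$-\Delta w-i\mu w=f-i\mu z .$$
In the model case, $\Omega=\mathbb R^2$ is covered by two half-planes with an overlap of width $L\ge0$. The Schwarz algorithm solves the equation on each half-plane in turn, with the transmission operator $\partial_n+\ell$. One iteration multiplies the error at tangential frequency $k$ by $\delta(k,\ell)^2$, where
$$\delta(k,\ell)=e^{-L\omega(k)}\,\frac{\omega(k)-\ell}{\omega(k)+\ell},\qquad \omega(k)=\sqrt{k^2-i\mu}$$
(see [5]). All square roots are principal. For $0\le k_{\min}<k_{\max}<\infty$ and $K=[k_{\min},k_{\max}]$, the best parameter solves
$$\delta^*=\inf_{\ell\in\mathbb C}M(\ell),\qquad M(\ell)=\max_{k\in K}|\delta(k,\ell)|\in(0,+\infty].\tag{1}$$

The real analogue of (1) was solved by Gander [6], and a general theory of such homographic problems was developed in [2, 3]. Problem (1) itself was treated by Delourme, Halpern and Nguyen [5], whose theorem numbers we keep. For later work, see Xu and Chen [7] and especially Delourme and Halpern [4]. We know these last two papers only through their abstracts, so our comparisons of proofs are with [3, 5].

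Our purpose is to simplify the proofs; the formulas for the optimal parameter are due to [5]. Without overlap, the argument in [5] starts from the general theory, locates the equioscillation points, and then minimizes a distance along a curve of equioscillating parameters. Section 3 replaces all these steps by two elementary inequalities, and does not depend on Section 2. With overlap, the method of [3, 5] constructs an equioscillating candidate and proves that it is a strict local minimizer. Section 4 needs neither step. No result from the references is used in our proofs.

We write
$$a=\omega(k_{\min}),\qquad b=\omega(k_{\max}),\qquad \mathcal A=\{\ell\ne0:\ -\pi/4<\arg\ell<0\},\qquad \mathcal B=\overline{\mathcal A}\setminus\{0\}.$$
The sector $\mathcal B$ is convex and contains every $\omega(k)$. Two identities will be used throughout. The first is
$$\left|\frac{\omega-\ell}{\omega+\ell}\right|^2=\frac{1-q(\omega,\ell)}{1+q(\omega,\ell)},\qquad q(\omega,\ell)=\frac{2\operatorname{Re}(\omega\bar\ell)}{|\omega|^2+|\ell|^2}.\tag{2}$$
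Thus, for fixed $k$, decreasing $|\delta|$ means increasing $q$. We have $q\le1$, with equality only for $\ell=\omega$, and $q>0$ on $\mathcal B\times\mathcal B$.

For the second, we parametrize the frequencies by $s=|\omega(k)|^2=\sqrt{k^4+\mu^2}$, which is strictly increasing in $k$. Write $\omega(k)=\xi-i\eta$ with $\xi\ge\eta>0$. Then $\xi^2+\eta^2=s$ and $2\xi\eta=\mu$, so $\xi\pm\eta=\sqrt{s\pm\mu}$. Hence, for $\ell=\ell_1-i\ell_2$,
$$N_\ell(s):=2\operatorname{Re}(\omega\bar\ell)=2(\ell_1\xi+\ell_2\eta)=(\ell_1+\ell_2)\sqrt{s+\mu}+(\ell_1-\ell_2)\sqrt{s-\mu}.\tag{3}$$
When $\ell\in\mathcal A$, both coefficients on the right are positive, so $N_\ell$ is strictly concave.

## 2 Existence, uniqueness and equioscillation

This section is needed only for the overlapping case.

**Theorem 1.** *For every $L\ge0$, problem (1) has a unique minimizer $\ell^*$. It lies in the sector $S=\{\ell\ne0:\arg a\le\arg\ell\le\arg b\}$, hence in $\mathcal A$ if $k_{\min}>0$. The function $|\delta(\cdot,\ell^*)|$ attains its maximum at two or more points of $K$.*

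The idea of restricting $\ell$ to a sector and using convexity there comes from [3, Theorem 3.2 of the arXiv version], which builds on [2]. The equioscillation argument is the classical one from Chebyshev approximation.

**Lemma 1.** *If $\ell$ lies strictly between two distinct points $\ell',\ell''\in\mathcal B$, then for every $k\in K$,*
$$|\delta(k,\ell)|<\max\{|\delta(k,\ell')|,|\delta(k,\ell'')|\}.$$
*Consequently $M(\ell)<\max\{M(\ell'),M(\ell'')\}$.*

*Proof.* Let $\omega=\omega(k)$ and $\tau=\min\{q(\omega,\ell'),q(\omega,\ell'')\}>0$. The function $\lambda\mapsto2\operatorname{Re}(\omega\bar\lambda)-\tau(|\omega|^2+|\lambda|^2)$ is strictly concave, and nonnegative at $\ell'$ and $\ell''$. It is therefore positive at $\ell$, that is, $q(\omega,\ell)>\tau$. ∎

*Proof of Theorem 1.* The sector $S$ contains $\omega(K)$ and has opening less than $\pi/4$. Rotating a nonzero $\ell\notin S$ onto a nearest edge of $S$ therefore strictly reduces its angle with every $\omega(k)$, $k\in K$. By (2), this strictly reduces $M$. On the closed set $S\cup\{0\}$ the function $M$ is continuous, and $q>0$ gives
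$$M(\ell)<M(0)=\lim_{|\lambda|\to\infty}M(\lambda)\qquad(\ell\in S).$$
So minimizers exist, and they all lie in $S$. By Lemma 1 there is only one.

Suppose that $|\delta(\cdot,\ell^*)|$ is maximal at a single point $k_1$, and put $\ell'=\omega(k_1)$. Since $\delta(k_1,\ell')=0$, we have $\ell'\ne\ell^*$, and $|\delta(k,\ell')|<\delta^*$ on an open neighbourhood $U$ of $k_1$ in $K$. Take $\ell$ strictly between $\ell^*$ and $\ell'$. By Lemma 1, $|\delta(k,\ell)|<\delta^*$ on $U$. By continuity, the same holds on the compact set $K\setminus U$ if $\ell$ is close to $\ell^*$. Then $M(\ell)<\delta^*$, a contradiction. ∎

## 3 The optimal parameter without overlap

**Theorem 2.** *Let $L=0$. Problem (1) has a unique minimizer in $\mathbb C$, and*
$$\ell^*=\sqrt{ab},\qquad \delta^*=\left|\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}\right|.\tag{4}$$
*The maximum of $|\delta(\cdot,\ell^*)|$ is attained exactly at $k_{\min}$ and $k_{\max}$. If $\nu$ and $k_{\min}$ are fixed and $k_{\max}=\pi/h$, then as $h\to0$,*
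$$\ell^*=h^{-1/2}\big(\sqrt\pi\sqrt a+O(h^2)\big),\qquad \delta^*=1-\frac{2\operatorname{Re}\sqrt a}{\sqrt\pi}\,h^{1/2}+O(h).\tag{5}$$

*Proof.* Put $m=\sqrt{ab}=\sqrt a\sqrt b\in\mathcal A$. Then $|m|^2=|a||b|$, and $m$ makes the same angle $\theta<\pi/8$ with $a$ and with $b$. Hence
$$\frac a{|a|}+\frac b{|b|}=2\cos\theta\,\frac m{|m|},\qquad q(a,m)=q(b,m)=\frac{2|m|\cos\theta}{|a|+|b|}=:q^*>0 .$$

*For $\ell=m$, the worst frequencies are the endpoints.* By (3), the function $N_m(s)-q^*(s+|m|^2)$ is strictly concave. It vanishes at $s=|a|^2$ and $s=|b|^2$, so it is positive in between. Thus
$$q(\omega(k),m)>q^*\qquad(k_{\min}<k<k_{\max}).\tag{6}$$

*Every other $\ell\in\mathbb C$ does worse at an endpoint.* For real $x_1,x_2$ and positive $y_1,y_2$, the mediant inequality says that $\min_j x_j/y_j\le(x_1+x_2)/(y_1+y_2)$. Apply it to
$$q(\omega,\ell)=\frac{2\operatorname{Re}(\bar\ell\,\omega/|\omega|)}{|\omega|+|\ell|^2/|\omega|},\qquad\omega=a,\ b.$$
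For $\ell\ne m$ this gives
$$\min\{q(a,\ell),q(b,\ell)\}\le\frac{4\cos\theta\,\operatorname{Re}(\bar\ell\,m/|m|)}{(|a|+|b|)\,(1+|\ell|^2/|m|^2)}=q^*\,q(m,\ell)<q^*.\tag{7}$$

By (2), (6) and (7), $m$ is the unique minimizer and $\delta^*=|a-m|/|a+m|$. This proves (4) and the statement about the maximum points.

Finally, $\sqrt b=\sqrt{\pi/h}\,(1+O(h^2))$. With $\zeta=\sqrt a/\sqrt b$ we have $\delta^*=|1-\zeta|/|1+\zeta|=1-2\operatorname{Re}\zeta+O(|\zeta|^2)$, and (5) follows. ∎

## 4 Asymptotic behaviour of the optimal parameter with overlap

Put $R=\operatorname{Re}a+|a|$ and
$$c_x=\Big(\frac R{2\sqrt2}\Big)^{2/3},\qquad c_y=-\frac{\operatorname{Im}a}{2\sqrt{2c_x}},\qquad c_r=2\sqrt{2c_x}.$$
Equivalently,
$$c^*:=c_x-ic_y=\frac{a+|a|}{2R^{1/3}}\in\mathcal A,\qquad c_r=2R^{1/3}.$$

**Theorem 3.** *Fix $\nu$ and $k_{\min}$, and let $L=h$ and $k_{\max}=\pi/h$.*

- *For small $h$, the maximum of $|\delta(\cdot,\ell^*)|$ on $K$ is attained at exactly two points, namely $k_{\min}$ and a point $k^*\in(k_{\min},k_{\max})$.*
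- *As $h\to0$,*
$$\ell^*=h^{-1/3}\big(c_x-ic_y+o(1)\big),\qquad \delta^*=1-c_rh^{1/3}+O(h^{2/3}).\tag{8}$$

We use the scales $\ell\asymp h^{-1/3}$ and $k\asymp h^{-2/3}$ known from the real case [6]. Set $\varepsilon=h^{1/3}$ and $\ell=c/\varepsilon$ with $c\in\mathcal A$. By (2),
$$F_\varepsilon(k,c):=-\frac1\varepsilon\log|\delta(k,\ell)|=\varepsilon^2\xi+\frac1\varepsilon\operatorname{artanh}q(\omega(k),\ell)\in(0,+\infty].\tag{9}$$
Let $\Phi_\varepsilon(c)=\min_{k\in K}F_\varepsilon(k,c)$, so that $M(c/\varepsilon)=e^{-\varepsilon\Phi_\varepsilon(c)}$. We first show that $\Phi_\varepsilon$ converges to
$$\Psi(c)=\min\big\{2\operatorname{Re}(a/c),\ 2\sqrt{2\operatorname{Re}c}\,\big\},$$
and then we maximize $\Psi$.

**Lemma 2.** *Let $D\subset\mathcal A$ be compact. Then $\Phi_\varepsilon=\Psi+O(\varepsilon^2)$ uniformly on $D$. For small $\varepsilon$ and all $c\in D$, the function $F_\varepsilon(\cdot,c)$ has at most one global minimum point in $K$ other than $k_{\min}$, and that point is not $k_{\max}$.*

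*Proof.* All estimates are uniform in $c\in D$. For $|\zeta|<1$,
$$-\log\left|\frac{1-\zeta}{1+\zeta}\right|=2\operatorname{Re}\Big(\zeta+\frac{\zeta^3}3+\frac{\zeta^5}5+\cdots\Big).\tag{10}$$
Taking $\zeta=a/\ell=\varepsilon a/c$, we obtain
$$F_\varepsilon(k_{\min},c)=2\operatorname{Re}(a/c)+O(\varepsilon^2).\tag{11}$$
In particular $\Phi_\varepsilon\le C$ on $D$ for small $\varepsilon$, with $C$ independent of $\varepsilon$.

We now locate the other minimum points. For $s>\mu$, formula (3) gives $N_\ell'/N_\ell\ge1/(2s+2\mu)$. This exceeds $1/(s+|\ell|^2)$ when $s<|\ell|^2-2\mu$. Hence $q=N_\ell(s)/(s+|\ell|^2)$ is strictly increasing for $\mu\le s\le|\ell|^2-2\mu$. So is $F_\varepsilon$, because $\xi$ also increases with $s$. At a minimum point $k>k_{\min}$ we must therefore have
$$|\ell|^2-2\mu\le s\le k^2+\mu .$$
For small $\varepsilon$ this forces $k$ to be large, and $s+|\ell|^2\le2k^2+4\mu\le4k^2$. Also $\xi\ge k$, since $\xi^2-\eta^2=k^2$. So $N_\ell(s)\ge2k\operatorname{Re}\ell$ by (3), and $q\ge\operatorname{Re}\ell/(2k)$. With $t=\varepsilon^2k$, formula (9) and the inequality $\operatorname{artanh}q\ge q$ give
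$$C\ge F_\varepsilon(k,c)\ge t+\frac{\operatorname{Re}c}{2t}.$$
Thus $t$ lies in a compact interval $J\subset(0,\infty)$ independent of $\varepsilon$ and $c$. We enlarge $J$ so that it contains $\sqrt{2\operatorname{Re}c}$ for every $c\in D$. For small $\varepsilon$ we have $\varepsilon^{-2}J\subset(k_{\min},k_{\max})$.

For $t\in J$, put $W=\varepsilon^2\omega(\varepsilon^{-2}t)=\sqrt{t^2-i\mu\varepsilon^4}$. Taking $\zeta=\ell/\omega=\varepsilon c/W$ in (10) gives
$$F_\varepsilon(\varepsilon^{-2}t,c)=\operatorname{Re}\Big(W+\frac{2c}W+\frac{2\varepsilon^2c^3}{3W^3}+\cdots\Big).$$
The right side is a smooth function of $(\varepsilon^2,t,c)$ near $\{0\}\times J\times D$. Therefore
$$F_\varepsilon(\varepsilon^{-2}t,c)=t+\frac{2\operatorname{Re}c}t+O(\varepsilon^2)\qquad\text{in }C^2(J).$$
For small $\varepsilon$ this function is strictly convex on $J$, so it has a single minimum point there. Its minimum value is $2\sqrt{2\operatorname{Re}c}+O(\varepsilon^2)$. Together with (11), this proves the lemma. ∎

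**Lemma 3.** *The maximum of $\Psi$ on $\mathcal A$ is $c_r$, and it is attained only at $c^*$.*

*Proof.* The numbers $P=2\operatorname{Re}(a/c)$ and $Q=2\sqrt{2\operatorname{Re}c}$ are positive, and
$$\Psi(c)^3\le PQ^2=8\operatorname{Re}\Big(\frac ac\,(c+\bar c)\Big)=8\operatorname{Re}\Big(a+a\frac{\bar c}c\Big)\le8R=c_r^3 .$$
The last inequality is an equality exactly when $\arg c=\frac12\arg a$, that is, when $c$ is a positive multiple of $a+|a|$. On this ray, the first inequality is an equality exactly when $Q=c_r$, that is, when $\operatorname{Re}c=c_x$. Together these conditions say that $c=c^*$. ∎

*Proof of Theorem 3.* Let $D\subset\mathcal A$ be any closed disc of positive radius centred at $c^*$. By Lemmas 2 and 3, for small $\varepsilon$,
$$M(c/\varepsilon)>M(c^*/\varepsilon)\ge M(\ell^*)\qquad\text{for all }c\in\partial D.$$
By Lemma 1, no point of $\partial D$ can lie strictly between $c^*$ and $\varepsilon\ell^*$. Hence $\varepsilon\ell^*\in D$. Since $D$ can be arbitrarily small, $\varepsilon\ell^*\to c^*$.

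Now fix one such disc $D$. Then
$$-\varepsilon^{-1}\log\delta^*=\max_D\Phi_\varepsilon=\max_D\Psi+O(\varepsilon^2)=c_r+O(\varepsilon^2),$$
which completes the proof of (8).

By Theorem 1, $|\delta(\cdot,\ell^*)|$ has at least two maximum points. By Lemma 2 with $c=\varepsilon\ell^*$, at most one of them differs from $k_{\min}$, and it is not $k_{\max}$. This proves the first assertion. ∎

## References

[1] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33(6):2401–2416, 1996.

[2] D. Bennequin, M. J. Gander, and L. Halpern. A homographic best approximation problem with application to optimized Schwarz waveform relaxation. *Math. Comp.*, 78(265):185–223, 2009.

[3] D. Bennequin, M. J. Gander, L. Gouarin, and L. Halpern. Optimized Schwarz waveform relaxation for advection reaction diffusion equations in two dimensions. *Numer. Math.*, 134(3):513–567, 2016. arXiv:1407.1197.

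[4] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin–Schwarz algorithms, and optimal control problems. *SIAM J. Numer. Anal.*, 59, 2021. hal-02554807.

[5] B. Delourme, L. Halpern, and B. T. Nguyen. Optimized Schwarz methods for elliptic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIV*. Springer, 2018.

[6] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44(2):699–731, 2006.

[7] Y. Xu and X. Chen. Optimized Schwarz methods for the optimal control of systems governed by elliptic partial differential equations. *J. Sci. Comput.*, 79, 2019. doi:10.1007/s10915-018-0886-4.
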